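# A Cut-Set Lower Bound and a Matching Distributed Algorithm for Multi-Armed Bandit with Nearly Homogeneous Optimal Values

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how much homogeneity N networked bandit learners need in order to divide their logarithmic regret by N. Each agent has its own M arms, with independent rewards in [0,1]. The agents' problems are linked only in that the optimal mean rewards of two neighbors differ by at most a known tolerance. Measuring each agent's regret in units of its optimal single-agent coefficient, we prove a cut-set lower bound. Under any algorithm that keeps a UCB1-type guarantee on all such instances, the regrets of every set S of agents sum to at least $\log(T\eta(S)^2)-O(\log\log T)$. Here $\eta(S)$ is the smallest tolerance on an edge leaving S, and equals 1 for the whole network. The bound holds on every instance that uses at most half of each tolerance, including exactly homogeneous ones. Conversely, a distributed algorithm in which each agent broadcasts one average payoff at times 2, 4, 8, … attains every regret vector allowed by these inequalities, up to $O(\sqrt{\log T})$. The error terms depend on M and the reward means, but not on N or the graph. For fixed N and a common tolerance $T^{-\gamma}$, $0\le\gamma<1/2$, the best asymptotic speed-up that such algorithms can give all agents is $\min\{N,1/(1-2\gamma)\}$ on every connected graph.**

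## I. Introduction

A bandit learner must keep sampling arms that look inferior, because one of them may in fact be the best. For a single learner the cost of doing so is known exactly. The regret of a consistent algorithm is asymptotically at least $C\log T$ for an explicit coefficient $C$ [1], [2]. UCB1 [3] attains this order, and the algorithms of [4], [5] attain the coefficient.

Many papers have studied how a network can share this cost when all agents face the same arms. Consensus-based algorithms were analyzed in [6], [7], and a leader-based algorithm with asymptotically optimal total regret was given in [8]. The work of [9] obtained an $N$-fold reduction of individual regret, up to constant factors and an additive term that does not depend on the graph. The decentralized KL-UCB algorithm of [10] approaches $3/2$ times the optimal individual coefficient for Bernoulli rewards when $N$ is known. The closest model to ours is that of [11], where the means of *every* arm agree across agents up to a tolerance. There, pooling samples helps on the arms whose gaps are large compared with the tolerance.

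Our starting point is the Dist-UCB algorithm of Zhu, Sandhu and Liu [12]. It assumes that each arm has the same mean at all agents, and it transmits $2M$ numbers per agent in every round. Its asymptotic regret bound is $\sum_k 8(1+2\rho_2)^2\log T/(N\Delta_k)$ per agent, where the $\Delta_k$ are the gaps and $\rho_2$ is the second largest eigenvalue modulus of the Metropolis matrix. We determine how far the homogeneity assumption behind the factor $1/N$ can be weakened, in a model where only the agents' optimal values are related. There are two conclusions.

First, the factor $1/N$ does not require pooling samples. It holds, with the optimal coefficient, for agents whose arms are unrelated but whose optimal values are equal. The reason is that an agent that explores $N$ times less than usual overlooks its best arm with probability about $T^{-1/N}$. All agents do so with probability about $1/T$, and the payoff of one successful agent tells the others to keep looking.

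Second, this mechanism has a sharp limit. When optimal values agree only up to edge tolerances, every cut of the graph imposes a lower bound on regret, and to leading order these are the only constraints. We are not aware of an earlier characterization of this kind.

Several ingredients are borrowed. Knowing the optimal value permits bounded regret [13], [14], and our second decision rule acts on an estimate of that value. Aspiration levels drive the satisficing rule of [15], and Takahashi and coauthors have also explored sharing such levels among agents. Our confidence bounds come from Cover's universal portfolio [16], as in [17]. The lower bound is a change of measure in the tradition of [1], [14], [18].

Hospitals that test different treatments of comparable best efficacy give one illustration of the model. They can share the cost of exploration by reporting only their overall success rates.

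## II. Problem Formulation

The agents $[N]=\{1,\dots,N\}$ are the vertices of a simple, undirected, connected graph $\mathbb G$, and $\mathcal N_i$ is the set of neighbors of agent $i$. Each agent has its own $M\ge2$ arms. Arm $k$ of agent $i$ has an unknown distribution $\nu_{i,k}$ on $[0,1]$ with mean $\mu_{i,k}<1$. Its $s$th pull returns $X_{i,k,s}\sim\nu_{i,k}$, and all these variables are independent. Write
$$\mu_i^*=\max_k\mu_{i,k},\qquad \Delta_{i,k}=\mu_i^*-\mu_{i,k}.$$
Every agent is assumed to have a suboptimal arm, and $\Delta_i$ denotes its smallest positive gap. Such a collection of distributions is an *instance*.

In each round $t=1,2,\dots$ every agent pulls one arm. If $n_{i,k}(T)$ counts agent $i$'s pulls of arm $k$ up to round $T$, its regret is
$$R_i(T)=\sum_k\Delta_{i,k}\,\mathbf E[n_{i,k}(T)].$$

Each edge carries a known *tolerance* $\eta_{ij}=\eta_{ji}\in[0,1]$. Let $\mathcal P(\eta)$ be the set of instances with
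$$|\mu_i^*-\mu_j^*|\le\eta_{ij}\quad\text{on every edge }(i,j).$$
Homogeneous instances belong to $\mathcal P(0)$. For a nonempty set $S\subsetneq[N]$, let $\eta(S)$ be the smallest tolerance on an edge leaving $S$. Set $\eta([N])=1$.

For $q\in[0,1)$ and $\lambda\in[0,1]$, define
$$h_{\lambda,q}(z)=1-\lambda+\lambda\frac{1-z}{1-q},\qquad K(\nu,q)=\max_{\lambda\in[0,1]}\mathbf E_{X\sim\nu}\log h_{\lambda,q}(X),$$
$$K_{i,k}=K(\nu_{i,k},\mu_i^*),\qquad C_i=\sum_{k:\Delta_{i,k}>0}\frac{\Delta_{i,k}}{K_{i,k}}.$$
By [4], $K(\nu,q)$ is the least Kullback–Leibler divergence from $\nu$ to a distribution on $[0,1]$ with mean at least $q$. Hence $C_i\log T$ is the optimal asymptotic regret of agent $i$ acting alone. Our proofs use only the displayed definition.

A lower bound must exclude algorithms tailored to one instance. For $B\ge1$, call an algorithm ***$B$-safe at time $T$*** if
$$R_j(T)\le B/\Delta_j\quad\text{for every agent $j$ and every instance in }\mathcal P(\eta).\tag{1}$$
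Independent copies of UCB1 are $M(8\log T+5)$-safe [3]. Safety thus asks that cooperation preserve the kind of guarantee that each agent already has alone. The problem is to find the regret vectors that safe algorithms can achieve.

Throughout, $\log0=-\infty$, $\log_+y=\max\{0,\log y\}$, and $c$ denotes a universal constant whose value may change from line to line.

## III. Algorithm

The algorithm, called Asp-UCB, combines an exploration budget, a measure of evidence against each arm, and an aspiration level.

Let
$$g(y)=\log_+y+2\log(1+\log_+y).$$
*Budgets* are nondecreasing deterministic functions $x_i(t)$ such that, for all $t\ge1$, all $i$ and all nonempty $S\subseteq[N]$,
$$0\le x_i(t)\le g(t),\qquad \sum_{j\in S}x_j(t)\ge g\big(t\,\eta(S)^2\big).\tag{2}$$
One valid choice is
$$x_i(t)=\max_{S\ni i}\frac{g(t\,\eta(S)^2)}{|S|}.\tag{3}$$
When all tolerances are zero, (3) equals $g(t)/N$.

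After $n\ge0$ samples, the evidence that arm $k$ of agent $i$ has mean below $q\in[0,1)$ is
$$L_{i,k,n}(q)=\log\int_0^1\prod_{s=1}^n h_{\lambda,q}(X_{i,k,s})\,d\lambda.\tag{4}$$
This function is continuous and nondecreasing in $q$, and $L_{i,k,n}(0)\le0$.

*Epoch* $r=0,1,\dots$ consists of the $2^r$ rounds $2^r\le t<2^{r+1}$. Let $\bar Y_i(r)$ be the average reward that agent $i$ collects in epoch $r$, and put
$$f_i(r)=x_i(2^r)+4.$$

**Initialization:** Agent $i$ ranks its neighbors by increasing tolerance, with ties broken in a fixed way. Let $p_{ij}\in\{1,\dots,|\mathcal N_i|\}$ be the rank of neighbor $j$. The initial aspiration level is $A_i(0)=0$.

In epoch $r$, agent $i$ acts as follows.

1) **Transmission:** If $r\ge1$, it starts the epoch by sending $\bar Y_i(r-1)$ to its neighbors and setting
$$A_i(r)=\max\left\{0,\ \max_{j\in\mathcal N_i}\left(\bar Y_j(r-1)-\eta_{ij}-\sqrt{\frac{r+\log p_{ij}}{2^{r-1}}}\right)\right\}.\tag{5}$$

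2) **Decision Making:** In round $t$, write $L_k=L_{i,k,n_{i,k}(t-1)}$ and $U_k=\sup\{q\in[0,1):L_k(q)\le f_i(r)\}$.

   a) If $\max_kU_k\ge A_i(r)$, it pulls an arm that maximizes $U_k$.

   b) Otherwise, it pulls an arm that minimizes $L_k(A_i(r))$.

3) **Updating:** It records the reward and updates the count and evidence of the pulled arm.

By time $T$ each agent has broadcast $\lfloor\log_2T\rfloor$ numbers, none of which refers to an arm. Its regret obeys the following bound.

**Theorem 1:** For any budgets satisfying (2), any instance in $\mathcal P(\eta)$, any $T\ge1$ and any $\epsilon\in(0,1/2]$, Asp-UCB gives every agent $i$
$$R_i(T)\le\frac{C_i\,x_i(T)}{1-\epsilon}+\frac{cM}{\Delta_i}\left(\frac1\epsilon+\log\frac M{\Delta_i}\right).\tag{6}$$

The second term does not involve $T$, $N$, the graph, the tolerances, or the other agents' gaps.

Asp-UCB is itself safe. Indeed, $C_i\le M/(2\Delta_i)$ by Lemma 1 below, and $x_i(T)\le3\log T$. Using (6) when $\Delta_i\ge1/T$, and $R_i(T)\le T$ otherwise, gives (1) with $B=c_1M\log(MT)$ for a universal constant $c_1$. Fix $c_1$ large enough to cover UCB1 as well. From now on, *safe* without a prefix refers to this value of $B$.

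The next theorem shows that, to leading order, the cut inequalities in (2) are necessary. For an instance, put
$$\kappa=\min_j\,(1-\mu_j^*)\Delta_j^2.$$

**Theorem 2 (cut-set bound):** Consider any algorithm that is $B$-safe at time $T$. It may be randomized and centralized, and it may know $T$. For every instance in $\mathcal P(\eta/2)$, every nonempty $S\subseteq[N]$ and every $\epsilon\in(0,1/2]$,
$$(1+\epsilon)\sum_{j\in S}\frac{R_j(T)}{C_j}\ \ge\ \log\big(T\eta(S)^2\big)-\log\frac{8B}{\epsilon^2\kappa^2}.\tag{7}$$

### A. The Optimal Regret Region

Define
$$\mathcal X(T)=\Big\{z\in[0,\infty)^N:\ \sum_{j\in S}z_j\ge\log\big(T\eta(S)^2\big)\text{ for all }S\neq\emptyset\Big\},$$
$$\Phi(T)=\max_{S\ne\emptyset}\frac{\log_+(T\eta(S)^2)}{|S|}.$$

**Theorem 3:** Let $T\ge16$, and consider an instance in $\mathcal P(\eta/2)$ with $\kappa\ge\kappa_0>0$. There is a constant $c'$, depending only on $M$ and $\kappa_0$, for which the following hold.

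(a) Under every algorithm that is safe at time $T$, the vector with entries $R_i(T)/C_i+c'\log\log T$ lies in $\mathcal X(T)$.

(b) For every $z\in\mathcal X(T)$ there are budgets, depending only on $z$ and $T$, under which Asp-UCB has $R_i(T)/C_i\le z_i+c'\sqrt{\log T}$ for all $i$.

(c) Every algorithm that is safe at time $T$ has $\max_iR_i(T)/C_i\ge\Phi(T)-c'\log\log T$. With the budgets (3), which do not use the horizon, Asp-UCB has $\max_iR_i(T)/C_i\le\Phi(T)+c'\sqrt{\log T}$.

A minimum spanning tree for the tolerances contains a cheapest edge of every cut. Deleting all other edges therefore leaves $\mathcal X(T)$ unchanged, whatever it does to $\rho_2$.

### B. The Homogeneous Setting

With zero tolerances and $x_i(t)=g(t)/N$, the only global information needed is $N$. Theorem 1 gives
$$\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le\frac{C_i}{N}\le\sum_{k:\Delta_{i,k}>0}\frac1{2N\Delta_{i,k}}.$$
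This coefficient is smaller than that of [12] by a factor of at least $16(1+2\rho_2)^2$, and it removes the factor $3/2$ in [10]. It cannot be lowered for all agents even if they know that their reward distributions are identical; see the remark in Section IV-C. At first order, that knowledge is worth no more than knowing that the optimal values agree.

The additive term in (6) is not comparable with those of [9], [12], which are smaller when the gaps are tiny. In our model a term of order $M/\Delta_i$ is unavoidable. The Bernoulli instances behind the classical $\Omega(\sqrt{MT})$ lower bound [19] have gaps of order $\sqrt{M/T}$ and a common optimal value. If agent $i$'s problem ranges over them while the other agents' problems stay fixed, the others' samples are useless to agent $i$.

## IV. Analysis

We first collect facts about a single arm, and then prove the three theorems in order.

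### A. Properties of the Evidence

We use three standard results, all of which can be found in [20].

**Property 1 (Hoeffding–Azuma):** Let $W_1,\dots,W_n\in[0,1]$ be adapted to a filtration. Their average exceeds the average of their conditional means by more than $y\ge0$ with probability at most $e^{-2ny^2}$. The same bound holds for the lower tail.

**Property 2 (Ville):** A nonnegative martingale that starts at 1 ever exceeds $e^y$ with probability at most $e^{-y}$.

**Property 3 (change of measure):** Let $\mathbb P,\mathbb P'$ be the laws of the first $T$ rounds of one algorithm on instances $\nu,\nu'$. For any event $H$,
$$\mathbb P(H^c)+\mathbb P'(H)\ge\frac12\exp\Big(-\sum_{j,k}\mathbf E[n_{j,k}(T)]\,\mathrm{KL}(\nu_{j,k},\nu'_{j,k})\Big).$$
This combines Theorem 14.2 and Lemma 15.1 of [20], with the network viewed as one learner that has $NM$ arms.

In this subsection $X_1,X_2,\dots$ are independent samples from a distribution $\nu$ on $[0,1]$ with mean $\mu$. Their evidence (4) is written $L_n$, and $\hat\mu_n$ is the mean of the first $n$ samples. Lemmas 1 and 2 are essentially known [4], [16], [17], and we include their short proofs.

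**Lemma 1:** Let $\mu<q<1$, $D=q-\mu$, $b=\log\frac1{1-q}$ and $K=K(\nu,q)$. Let $h=h_{\lambda,q}$ for a maximizing $\lambda$. Then:

(i) $\max\{2,b-1\}D^2\le K\le b$;

(ii) $\mathbf E[1/h(X)]\le1$;

(iii) some distribution $\tilde\nu$ on $[0,1]$ has mean $q$ and $\mathrm{KL}(\nu,\tilde\nu)\le K$.

*Proof:* Every $\log h_{\lambda,q}$ is at most $b$ on $[0,1]$. Hence $K\le b$, and the objective is upper semicontinuous in $\lambda$ by Fatou's lemma, so the maximum is attained.

For $\lambda_0=1-\mu/q$, concavity in $z$ gives
$$\log h_{\lambda_0,q}(z)\ge z\log\frac\mu q+(1-z)\log\frac{1-\mu}{1-q}.$$
Taking expectations shows that $K$ is at least the Bernoulli divergence between $\mu$ and $q$, which equals $\int_\mu^q\frac{z-\mu}{z(1-z)}dz\ge2D^2$. Dropping the factor $z$ from the denominator and substituting $z=q-sD$ also gives
$$K\ge D^2\int_0^1\frac{1-s}{1-q+s}\,ds\ge D^2(b-1).$$
This proves (i). In particular $K>0$, so $\lambda>0$.

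Put $Q=(1-X)/(1-q)$, so that $h(X)=1-\lambda+\lambda Q$. If $\lambda<1$, the first-order condition reads $\mathbf E[Q/h]=\mathbf E[1/h]$. Since $(1-\lambda)\mathbf E[1/h]+\lambda\mathbf E[Q/h]=1$, both expectations equal 1. If $\lambda=1$, then $h=Q>0$ almost surely, and the left derivative $\mathbf E[1-1/Q]$ is nonnegative. In both cases (ii) holds and $\mathbf E[Q/h]=1$.

Finally, let $\tilde\nu$ be the measure $\nu(dz)/h(z)$ plus an atom of mass $1-\mathbf E[1/h]$ at 1. Then $\int\frac{1-z}{1-q}\,\tilde\nu(dz)=\mathbf E[Q/h]=1$, so its mean is $q$. Also $d\nu/d\tilde\nu\le h$, which gives (iii). ∎

**Lemma 2:** For all $\lambda\in[0,1]$, $q\in[0,1)$ and $n\ge1$,
$$L_n(q)\ge\sum_{s\le n}\log h_{\lambda,q}(X_s)-\log(n+1),$$
$$L_n(q)\ge2n(q-\hat\mu_n)_+^2-\log(n+1).$$

*Proof:* The product in (4) is a nonnegative combination of the polynomials $\lambda^a(1-\lambda)^{n-a}$. Each has integral $1/\big((n+1)\binom na\big)$ and maximum at most $1/\binom na$. This proves the first inequality. For the second, take $\lambda=0$ if $\hat\mu_n\ge q$. Otherwise apply Lemma 1(i) to the empirical distribution. ∎

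**Lemma 3:** In the setting of Lemma 1, for $y\ge0$ and $\epsilon\in(0,1/2]$,
$$\mathbf E\,\#\{n\ge0:L_n(q)\le y\}\le\frac y{(1-\epsilon)K}+\frac1{D^2}\Big(\frac6\epsilon+2\log\frac1D\Big).$$

*Proof:* Let $\zeta=\log h(X)\le b$, $\beta=1+b/2$ and $\phi(z)=e^{-z}-1+z$. For $\theta\in[0,1]$ and $z\le b$ we have $\phi(\theta z)\le\theta^2\beta\phi(z)$. For $z\le0$ this follows from the power series. For $0\le z\le b$ it follows from $z^2/(2+z)\le\phi(z)\le z^2/2$.

Lemma 1(ii) gives $\mathbf E\phi(\zeta)\le K$. With $\theta=\epsilon/(2\beta)$, therefore,
$$\mathbf Ee^{-\theta\zeta}\le1-\theta K+\theta^2\beta K\le e^{-\theta K(1-\epsilon/2)}.$$
Let $a=\epsilon D^2\le\min\{1,\epsilon K/2\}$ and $y'=y+\log(1/a)$. Since $\log(n+1)\le an+\log(1/a)$, Lemma 2 and Markov's inequality give
$$\mathbb P(L_n(q)\le y)\le\min\big\{1,\ e^{\theta(y'-n(1-\epsilon)K)}\big\}.$$
Comparison with an integral bounds the sum over $n\ge0$ by
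$$1+\frac{y'+1/\theta}{(1-\epsilon)K}.$$
By Lemma 1(i), $(1-\epsilon)K\ge D^2$ and $\beta D^2=\frac32D^2+\frac12(b-1)D^2\le\frac54K$. The sum thus exceeds $y/((1-\epsilon)K)$ by at most
$$\frac1{D^2}\Big(1+\log\frac1\epsilon+2\log\frac1D+\frac5\epsilon\Big).$$
The claim follows from $1+\log(1/\epsilon)\le1/\epsilon$. ∎

### B. Proof of Theorem 1

Fix an optimal arm $k_j^*$ of each agent $j$, and let
$$Z_j=\sup_{n\ge0}L_{j,k_j^*,n}(\mu_j^*)\ge0.$$
The sequence $\exp L_{j,k_j^*,n}(\mu_j^*)$ is a nonnegative martingale that starts at 1, so
$$\mathbb P(Z_j>y)\le e^{-y}.\tag{8}$$
Each $Z_j$ is a function of the reward sequence of one arm. Hence $Z_1,\dots,Z_N$ are independent, although the agents' actions are not.

Call agent $j$ *lucky in epoch $r$* if $Z_j\le f_j(r)$. Define its *shortfall* by
$$\delta_j(r)=\begin{cases}0&\text{if $j$ is lucky in epoch $r$},\\ (\mu_j^*-A_j(r))_+&\text{otherwise.}\end{cases}$$
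Let $\omega_r=\sqrt{(r+1)/2^r}$. Let $\bar\mu_j(r)$ be the average, over the rounds of epoch $r$, of the mean of the arm that $j$ pulls. Let $\hat\mu_{j,k,n}$ be the average of $X_{j,k,1},\dots,X_{j,k,n}$. Call epoch $r$ *regular for $j$* if all of the following hold:

- (R1) $A_j(r)\le\mu_j^*$;
- (R2) $Z_j\le4(r+1)$;
- (R3) $\hat\mu_{j,k,n}\le\mu_{j,k}+\sqrt{2(r+1)/n}$ for all $k$ and all $1\le n<2^{r+1}$;
- (R4) $\bar Y_j(r)\ge\bar\mu_j(r)-\omega_r$.

**Lemma 4:** Epoch $r$ fails to be regular for $j$ with probability at most $3Me^{-2r}$.

*Proof:* Every neighbor $v$ satisfies $\mu_v^*-\eta_{jv}\le\mu_j^*$. So if (R1) fails, then $r\ge1$ and some neighbor $v$ has
$$\bar Y_v(r-1)-\bar\mu_v(r-1)>\sqrt{(r+\log p_{jv})/2^{r-1}}.$$
By Property 1, this has probability at most $\sum_{p\ge1}p^{-2}e^{-2r}\le2e^{-2r}$. By (8) and Property 1, the other three conditions fail with probabilities at most $e^{-4(r+1)}$, $M2^{r+1}e^{-4(r+1)}$ and $e^{-2(r+1)}$. The total is at most $(M+4)e^{-2r}\le3Me^{-2r}$. ∎

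**Lemma 5:** Suppose that epoch $r$ is regular for $j$, and that during it $j$ pulls an arm $k$ that it has pulled $n$ times before. If $j$ is lucky in epoch $r$, then $L_{j,k,n}(\mu_j^*)\le f_j(r)$. Otherwise $L_{j,k,n}(\mu_j^*-\delta_j(r))\le Z_j$.

*Proof:* We use the notation of the decision step. For $q\in[0,1)$, the conditions $q\le U_k$ and $L_k(q)\le f_j(r)$ are equivalent.

If $j$ is lucky, then $U_{k_j^*}\ge\mu_j^*\ge A_j(r)$. Rule a) applies, so the pulled arm has $U_k\ge\mu_j^*$.

If $j$ is unlucky, then $\mu_j^*-\delta_j(r)=A_j(r)$ by (R1). Under rule a), $L_k(A_j(r))\le f_j(r)<Z_j$. Under rule b),
$$L_k(A_j(r))\le L_{k_j^*}(A_j(r))\le L_{k_j^*}(\mu_j^*)\le Z_j.\qquad∎$$

The next lemma shows that a small shortfall travels one edge per epoch.

**Lemma 6:** If $v\in\mathcal N_u$ and epoch $r$ is regular for $v$, then
$$\delta_u(r+1)\le\delta_v(r)+2\eta_{uv}+12\sqrt{Mp_{uv}}\;\omega_r.$$

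*Proof:* Put $q=\mu_v^*-\delta_v(r)$. Both $Z_v$ and $f_v(r)\le g(2^r)+4$ are at most $4(r+1)$. Consider a pull by $v$, in epoch $r$, of an arm $k$ with $n\ge1$ earlier samples. Since $\log(n+1)\le r+1$, Lemmas 2 and 5 give
$$2n(q-\hat\mu_{v,k,n})_+^2\le5(r+1).$$
Together with (R3), this yields
$$q-\mu_{v,k}\le3\sqrt{\frac{r+1}n}\le5\sqrt{\frac{r+1}{n+1}}.$$
The last bound on $q-\mu_{v,k}$ also holds trivially when $n=0$.

If arm $k$ is pulled $N_k$ times in the epoch, the sum of $(n+1)^{-1/2}$ over all pulls in the epoch is at most $2\sum_k\sqrt{N_k}\le2\sqrt{M2^r}$. Hence $\bar\mu_v(r)\ge q-10\sqrt M\omega_r$, and (R4) gives $\bar Y_v(r)\ge q-11\sqrt M\omega_r$.

Now use (5), together with $r+1+\log p\le p(r+1)$:
$$A_u(r+1)\ge\mu_v^*-\delta_v(r)-\eta_{uv}-\big(11\sqrt M+\sqrt{p_{uv}}\big)\omega_r.$$
The claim follows from $\mu_u^*\le\mu_v^*+\eta_{uv}$. ∎

The cut inequalities enter in the following proposition. Starting from agent $i$, we search for a lucky agent along the cheapest available edges. The search crosses an edge of large tolerance only if an entire set with large $\eta(S)$ is unlucky, and (2) makes that unlikely.

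**Proposition 1:** For each agent $i$ there are events $F_r$ and nonnegative random variables $\Lambda_r,m_r$ such that, outside $F_r$, epoch $r$ is regular for $i$ and
$$\delta_i(r)\le2\Lambda_r+24\sqrt M\,2^{m_r}\omega_r.\tag{9}$$
Moreover,
$$\sum_{r\ge0}2^r\,\mathbb P(F_r)\le cM,\qquad\sum_{r\ge0}2^r\,\mathbf E[\Lambda_r^2]\le1,\qquad\mathbf E[16^{m_r}]\le2.\tag{10}$$

*Proof:* *Step 1: a spanning tree.* We grow a deterministic tree from $v_1=i$ by Prim's rule [21]. Given $S_l=\{v_1,\dots,v_l\}$, put $\eta_l=\eta(S_l)$. If $l<N$, choose $u_l\in S_l$ incident to a cheapest edge leaving $S_l$. Let $v_{l+1}$ be the neighbor of $u_l$ outside $S_l$ with the smallest rank, and make $u_l$ its parent. Ranks increase with tolerance, and $u_l$ has at most $l-1$ neighbors in $S_l$. Therefore
$$\eta_{u_lv_{l+1}}=\eta_l,\qquad p_{u_lv_{l+1}}\le l.\tag{11}$$
The depth $d_a$ of $v_a$ is at most $a-1$, and $\eta_N=1$.

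*Step 2: the events.* Fix $r$, and let $\bar l=\min\{N,\lfloor r/2\rfloor+1\}$. For $a\le\bar l$, assign to $v_a$ the epoch $r-d_a\ge r/2$. For $l\le\bar l$, let $E_{l,r}$ be the event that each of $v_1,\dots,v_l$ is unlucky in its assigned epoch. These epochs are all at least $r-l+1$. Independence of the $Z_j$, (8), monotonicity of the budgets and (2) give
$$\mathbb P(E_{l,r})\le\exp\big(-4l-g(2^{r-l+1}\eta_l^2)\big).\tag{12}$$
The events $E_{l,r}$ decrease in $l$. Let $m_r$ be the number of them that occur, and let $\Lambda_r=\sum_{l\le m_r}\eta_l$.

Let $F_r$ be the event that the assigned epoch of some $v_a$, $a\le\bar l$, is not regular for $v_a$, or that $m_r=\bar l<N$. Lemma 4 and (12) give
$$\mathbb P(F_r)\le3M(r+1)e^{-r}+e^{-2r},$$
which proves the first bound in (10).

*Step 3: the shortfall.* Suppose that $F_r$ does not occur. Then epoch $r$ is regular for $v_1=i$. If $m_r=N$, then (9) holds because $\delta_i(r)\le1=\eta_N$.

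Otherwise $m_r<\bar l$, and $v_{m_r+1}$ is lucky in its assigned epoch, so its shortfall there is zero. Apply Lemma 6 along the tree path from this agent to $i$. The lemma applies because each parent's assigned epoch immediately follows its child's. The path uses edges $(u_l,v_{l+1})$ with distinct indices $l\le m_r$. By (11), the edge with index $l$ adds at most
$$2\eta_l+12\sqrt{Ml}\;\omega_{r-d_{l+1}}\le2\eta_l+12\sqrt M\,2^l\omega_r,$$
where we used $\omega_{r-d}\le2^{d/2}\omega_r$ and $\sqrt l\le2^{l/2}$. Summing over $l\le m_r$ proves (9).

*Step 4: the moments.* By (12), $\mathbf E[16^{m_r}]\le\sum_{l\ge0}(16e^{-4})^l\le2$.

The Cauchy–Schwarz inequality gives $\Lambda_r^2\le\sum_{l\le\bar l}2^l\eta_l^2\,\mathbb 1(E_{l,r})$. The function $ye^{-g(y)}$ equals $y$ for $y\le1$ and $(1+\log y)^{-2}$ for $y>1$. Its sum along any nonnegative geometric sequence of ratio 2 is therefore at most $2+\sum_{n\ge0}(1+n\log2)^{-2}\le5$. Applying this to $y=2^{r-l+1}\eta_l^2$ for each fixed $l$, we get from (12)
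$$\sum_r2^r\,\mathbf E[\Lambda_r^2]\le\sum_{l\ge1}2^le^{-4l}\cdot2^{l-1}\cdot5\le1.\qquad∎$$

**Proof of Theorem 1:** Consider a round $t\le T$, in epoch $r$, in which agent $i$ pulls a suboptimal arm $k$ with $n$ earlier samples. One of four cases holds, and we bound the expected regret from each.

*Case 1: $F_r$ occurs.* By (10), these rounds cost at most $cM$.

*Case 2: $F_r$ does not occur and $i$ is lucky in epoch $r$.* Lemma 5 gives $L_{i,k,n}(\mu_i^*)\le x_i(T)+4$. Each value of $n$ arises at most once for arm $k$. By Lemma 3, these rounds cost at most
$$\frac{C_ix_i(T)}{1-\epsilon}+\frac M{\Delta_i}\Big(4+\frac6\epsilon+2\log\frac1{\Delta_i}\Big).$$

*Case 3: $F_r$ does not occur, $i$ is unlucky, and $\delta_i(r)\le\Delta_{i,k}/2$.* Lemma 5 and monotonicity give $L_{i,k,n}(\mu_{i,k}+\Delta_{i,k}/2)\le Z_i$. The variable $Z_i$ is independent of the samples of arm $k$, and $\mathbf EZ_i\le1$ by (8). Apply Lemma 3 conditionally on $Z_i$, with $\epsilon=1/2$ and $D=\Delta_{i,k}/2$. These rounds cost at most
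$$\frac{4M}{\Delta_i}\Big(13+2\log\frac2{\Delta_i}\Big).$$

*Case 4: $F_r$ does not occur and $\delta_i(r)>\Delta_{i,k}/2$.* Put $y=\Delta_i/4$. The round costs at most $2\delta_i(r)\mathbb 1(\delta_i(r)>2y)$. Let $V_r$ and $W_r$ be the first and second terms on the right of (9). If $\delta_i(r)>2y$, then $\max\{V_r,W_r\}\ge\delta_i(r)/2>y$. Hence
$$\delta_i(r)\,\mathbb 1(\delta_i(r)>2y)\le\frac{2V_r^2}y+2\min\Big\{W_r,\frac{W_r^4}{y^3}\Big\}.$$
Epoch $r$ has $2^r$ rounds, so by (10) this case costs at most
$$\frac cy+c\sum_{r\ge0}\min\left\{\sqrt{M(r+1)2^r},\ \frac{M^2(r+1)^2}{2^ry^3}\right\}.$$
Let $J=\log(M/y)>2$, and let $r_0$ be the least integer with $2^{r_0}\ge MJ/y^2$. Then $r_0+1\le cJ$. Use the first entry of the minimum for $r\le r_0$ and the second for $r>r_0$. Each part of the sum is at most a constant times the corresponding entry at $r_0$, and hence at most $cMJ/y$.

Adding the four cases proves (6). ∎

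### C. Proof of Theorem 2

The claim is trivial if $\eta(S)=0$. Otherwise put $\sigma=\epsilon\kappa\,\eta(S)$. We build a second instance in which the optimal value of every agent in $S$ is higher by exactly $\sigma$.

For $j\in S$, let $k_j$ minimize $K_{j,k}\mathbf E[n_{j,k}(T)]$ over the suboptimal arms of $j$. Then
$$R_j(T)=\sum_{k:\Delta_{j,k}>0}\frac{\Delta_{j,k}}{K_{j,k}}\,K_{j,k}\mathbf E[n_{j,k}(T)]\ \ge\ C_j\,K_{j,k_j}\mathbf E[n_{j,k_j}(T)].\tag{13}$$
By Lemma 1(iii), some $\tilde\nu_j$ has mean $\mu_j^*$ and $\mathrm{KL}(\nu_{j,k_j},\tilde\nu_j)\le K_{j,k_j}$. Put
$$s_j=\frac\sigma{1-\mu_j^*}\le\epsilon\Delta_j^2\le\frac12.$$
Let $\nu'_{j,k_j}$ be $(1-s_j)\tilde\nu_j$ plus an atom of mass $s_j$ at 1. Its mean is $\mu_j^*+\sigma<1$. Using $-\log(1-s_j)\le2s_j$ and Lemma 1(i),
$$\mathrm{KL}(\nu_{j,k_j},\nu'_{j,k_j})\le K_{j,k_j}+2\epsilon\Delta_j^2\le(1+\epsilon)K_{j,k_j}.\tag{14}$$
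All other arms are left unchanged.

Differences of optimal values change only on edges that leave $S$. On such an edge $(u,v)$ the change is $\sigma\le\eta_{uv}/2$. Since $\nu\in\mathcal P(\eta/2)$, we have $\nu'\in\mathcal P(\eta)$.

Fix $i\in S$ and let $H=\{n_{i,k_i}(T)\le T/2\}$. Under $\nu'$, arm $k_i$ is the unique optimal arm of agent $i$, and its smallest positive gap is $\sigma$. Safety on $\nu'$ and on $\nu$ gives
$$\frac{T\sigma}2\,\mathbb P'(H)\le\frac B\sigma,\qquad\frac{T\Delta_i}2\,\mathbb P(H^c)\le\frac B{\Delta_i}.$$
Since $\sigma\le\Delta_i$, the two probabilities sum to at most $4B/(T\sigma^2)$. Property 3, (13) and (14) now give
$$(1+\epsilon)\sum_{j\in S}\frac{R_j(T)}{C_j}\ge\log\frac{T\sigma^2}{8B},$$
which is (7). ∎

*Remark:* Suppose that all agents have identical reward distributions and $S=[N]$. In the proof we may take every $k_j$ to be one suboptimal arm $k$ that minimizes $\sum_jK_{j,k}\mathbf E[n_{j,k}(T)]$. Then (13) holds after summing over $j$, and $\nu'$ can again be taken identical across agents. In this case (7) needs safety only on instances with identical agents, and it recovers the classical pooled bound of [1], [2].

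### D. Proof of Theorem 3

(a) Apply Theorem 2 with $\epsilon=1/\log T$ and $B=c_1M\log(MT)$. The right side of (7) is at most $\log T$, so dividing by $1+\epsilon$ lowers it by at most 1. Thus, for every nonempty $S$,
$$\sum_{j\in S}R_j(T)/C_j\ge\log(T\eta(S)^2)-c'\log\log T.$$

(b) We have $\Delta_i\ge\sqrt{\kappa_0}$, and Lemma 1(i) gives $C_i\ge\sqrt{\kappa_0}/\log(1/\kappa_0)$. Take $\epsilon=1/(2\sqrt{\log T})$ in Theorem 1. Since $x_i(T)\le3\log T$, any valid budgets give
$$R_i(T)/C_i\le x_i(T)+c'\sqrt{\log T}.\tag{15}$$

Given $z\in\mathcal X(T)$, put $\bar z_i=z_i+2\log(1+\log T)$. Define $x_i(t)=\min\{g(t),\bar z_i\}$ for $t\le T$, and $x_i(t)=g(t)$ for $t>T$. These functions are nondecreasing. The cut inequality in (2) is immediate if some $j\in S$ has $x_j(t)=g(t)$. Otherwise $t\le T$ and
$$\sum_{j\in S}x_j(t)=\sum_{j\in S}\bar z_j\ge g(T\eta(S)^2)\ge g(t\,\eta(S)^2).$$
Now (15) proves (b), after enlarging $c'$.

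(c) Every vector in $\mathcal X(T)$ has an entry of at least $\Phi(T)$, so the lower bound follows from (a). The budgets (3) satisfy $x_i(T)\le\Phi(T)+2\log(1+\log T)$, so the upper bound follows from (15). ∎

## V. Examples

We evaluate Theorem 3 in two cases. In both, $N\ge2$ and the instance are fixed, and the instance has equal optimal values, so it may be exactly homogeneous. The *speed-up* is the limit of $\log T/\Phi(T)$. It is the largest factor by which safe algorithms can asymptotically reduce the regrets of all agents at once, relative to $C_i\log T$.

### A. Equal Tolerances

If every edge has tolerance $\eta$, then on every connected graph
$$\Phi(T)=\max\Big\{\frac{\log T}N,\ \log(T\eta^2)\Big\}.$$
For $\eta=T^{-\gamma}$ with $0\le\gamma<1/2$, the speed-up is $\min\{N,1/(1-2\gamma)\}$. The full factor $N$ therefore survives exactly when
$$\gamma\ge\frac{N-1}{2N}.$$
Two agents need their optimal values to agree within about $T^{-1/4}$, and a large network needs nearly $T^{-1/2}$. For any fixed $\eta>0$ the speed-up is 1.

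### B. Unequal Tolerances

Take a path on four agents. Two edges have tolerance 0 and one has tolerance $T^{-1/4}$.

If the loose edge is the middle one, the nontrivial constraints are
$$z_1+z_2\ge\tfrac12\log T,\qquad z_3+z_4\ge\tfrac12\log T,$$
together with their sum. The speed-up is 4.

If the loose edge joins agents 1 and 2, the constraints become
$$z_1\ge\tfrac12\log T,\qquad z_2+z_3+z_4\ge\tfrac12\log T,$$
again together with their sum. The speed-up falls to 2, although agents 2, 3 and 4 can each reduce their regret sixfold. The two networks have the same Metropolis matrix and the same list of tolerances, so the position of the loose edge alone accounts for the difference.

## VI. Conclusion

The $N$-fold reduction of logarithmic regret in distributed bandits needs homogeneity in only one number, the optimal value. When that number agrees across edges up to known tolerances, cut inequalities describe, to leading order, the regret vectors of safe algorithms on instances that use at most half of each tolerance. A logarithmic number of payoff reports suffices to attain them.

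The lower bound is relative to the safety requirement (1), whose $1/\Delta$ form is responsible for the exponent 2 in $T\eta(S)^2$. We have not determined the optimal regret on instances that nearly exhaust a tolerance, nor the true second-order term between $\log\log T$ and $\sqrt{\log T}$. The heterogeneous observation setting of [12], in which agents optimize a network average, is a different problem and is not treated here.
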